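# Online Selective Conformal Prediction with Independent Errors: A Matched-Error Permutation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Jin (2026) showed that permutation tests give exact selection-conditional coverage for every online selection rule. Their guarantee concerns one time point at a time. The errors can be so dependent that the false coverage rate (FCR) is close to one, and they left non-conservative FCR control for general rules open.

We introduce Matched-ERror Inference via permutation Tests (MERIT). Under the same exchangeability assumption, and for every selection rule and conformity score, MERIT has exact selection-conditional coverage and its errors on the selected units are *independent* Bernoulli variables. An entropy inequality shows that the extra conditioning is cheap: without the final tie-breaking, the total excess coverage over $T$ steps is $O(\sqrt T)$ for every rule. This order is sharp, and for some rules every method with independent errors must issue $\Omega(\sqrt T)$ sets of infinite length. As a consequence, we obtain FCR control for arbitrary rules, with a false coverage proportion that converges to the nominal level. For rules with finitely many states we give a polynomial-time version.

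## 1 Introduction

When data arrive in sequence, an analyst often requests a prediction set only for some units, and chooses them in light of everything seen so far. The requested sets should be reliable individually. They should also be reliable as a collection, since the analyst acts on a single run of the process.

Let $Z_t=(X_t,Y_t)\in\mathcal Z=\mathcal X\times\mathcal Y$. At time $t$, a known rule produces
$$S_t=\mathcal S_t(Z_1,\dots,Z_{t-1},X_t)\in\{0,1\}.$$
If $S_t=1$, a set $C_t\subseteq\mathcal Y$ is issued. The label $Y_t$ is then revealed in either case. The rule may depend on earlier labels and on their order. All maps are measurable, auxiliary randomness is independent of the data, and $\alpha\in(0,1)$ is fixed.

**Assumption 1.** For each horizon $T$ under consideration, $Z_1,\dots,Z_T$ are exchangeable.

The main theorem of Zheng and Jin (2026) states that their method, PEMI, has selection-conditional coverage (SCC) for every rule:
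$$\mathbb P(Y_t\in C_t\mid S_t=1)\ge1-\alpha, \tag{1}$$
with equality after random tie-breaking.

Without selection, much more is known: the errors of an online smoothed conformal predictor are i.i.d. (Vovk, 2002). We ask whether this survives arbitrary selection. Write
$$K_t=\sum_{s\le t}S_s,\qquad E_t=S_t\mathbf 1\{Y_t\notin C_t\},\qquad \mathrm{FCP}_T=\frac{\sum_{t\le T}E_t}{1\vee K_T},\qquad \mathrm{FCR}_T=\mathbb E[\mathrm{FCP}_T].$$
Let $\varepsilon_k$ be the error indicator of the $k$-th issued set, and call $H_t=(\varepsilon_1,\dots,\varepsilon_{K_t})$ the *error string*. Its length is random, so we pad it with independent Bernoulli$(\alpha)$ coins $\xi_1,\xi_2,\dots$ that no method uses.

**Definition 1.** A method has *independent selected errors* if, for every $T$, the sequence
$$\varepsilon_1,\dots,\varepsilon_{K_T},\ \xi_{K_T+1},\ \xi_{K_T+2},\dots$$
is i.i.d. Bernoulli$(\alpha)$.

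If the rule selects infinitely often almost surely, this implies that $\varepsilon_1,\varepsilon_2,\dots$ are i.i.d.

### 1.1 Our approach: matching past errors

PEMI compares the observed data with the reorderings that would also be selected at time $t$. We weight each such reordering by the probability that our own procedure, run on it, would have produced the observed error string.

The difficulty is to show that anything is left to calibrate with. A typical error string has exponentially small probability, while $\log_2t$ bits suffice to single out the test point among $t$ observations. Once the test point is singled out, a permutation test is a coin flip. This does happen, at $\Omega(T/\log T)$ time points, if one matches the whole trajectory of selection decisions.

We therefore match the errors in the order of selection and discard the times at which they occurred. The padded error string then turns out to be independent of the unordered data and of the test point. The only informative part of the string is its length, and a counter that moves by at most one per step can reveal the test point only $O(\sqrt T)$ times.

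### 1.2 Preview of results

Section 2 treats arbitrary rules.

1. Theorem 1 gives the guarantee of Zheng and Jin under the same hypotheses, and strengthens it to independent selected errors. It also bounds the total excess coverage by $53\sqrt{\kappa\log(eT/\kappa)}\le53\sqrt T$, where $\kappa=\mathbb EK_T$.
2. Corollary 1 gives SCC together with FCR control for every rule, at a vanishing cost per selection. In contrast, the FCR of PEMI can approach one (Proposition 1).
3. Theorem 2 shows that the rate is sharp in both $\kappa$ and $T$, and gives a lower bound for all methods.

Section 3 gives efficient versions. For rules driven by covariates and the selection count, it determines the minimax number of infinite-length sets up to factors depending on $\alpha$. Appendix A contains the proofs.

### 1.3 Related work

Jin and Ren (2025) obtain SCC for rules that are symmetric in the labeled data. Online methods were developed by Bao et al. (2025) and Sale and Ramdas (2025). The latter prove FCR control, and coverage given all earlier decisions, for rules that use the past only through those decisions. Zheng and Jin (2026) remove all restrictions on the rule for SCC. Their FCR result assumes that future decisions are conditionally independent of the current error, and their Section 2.5 poses the general case as open.

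Humbert et al. (2025) extend adaptive conformal inference (Gibbs and Candès, 2021) to selected times. They bound the FCP on arbitrary sequences, while their guarantees for individual sets are approximate and need regularity conditions. Ours are exact under exchangeability.

Independence of errors is classical for ordinary and Mondrian conformal predictors (Vovk, 2002; Vovk et al., 2005), and is used for online testing by Lu et al. (2025). Those proofs need later steps to ignore the order of earlier data, which a general rule does not do. Our proof of Theorem 3(a) adapts that classical argument.

We also use several known tools. Weighting permutations by likelihood goes back to Tibshirani et al. (2019); see Barber and Tibshirani (2025) for a general account. Exactness with sampled permutations is treated by Hemerik and Goeman (2018). The completeness and Neyman–Pearson steps follow Halmos (1946) and Tibshirani et al. (2026). The passage from pointwise coverage to infinite length is in the spirit of Lei and Wasserman (2014). Our entropy inequality uses the continuity of smoothed entropy, as in Polyanskiy and Wu (2016).

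## 2 General method

### 2.1 Warm-up: PEMI as a weighted permutation test

For $z\in\mathcal Z^t$, write $z_\pi=(z_{\pi(1)},\dots,z_{\pi(t)})$, and regard $\mathcal S_t$ as a function of $z$ that ignores the last label. Let $\mathcal V_t:\mathcal Z^t\to\mathbb R$ be any score. Let $\Pi_t^\star$ be one of two lists:

- the *full* list of all $t!$ permutations;
- the *sampled* list, consisting of the identity and $M_t$ fresh i.i.d. uniform permutations, with repetitions counted.

For a weight function $\omega\ge0$ and $u\in[0,1]$, put
$$p_t(z,u;\omega)=\frac{\sum_{\pi\in\Pi_t^\star}\omega(z_\pi)\big[\mathbf 1\{\mathcal V_t(z_\pi)>\mathcal V_t(z)\}+u\mathbf 1\{\mathcal V_t(z_\pi)=\mathcal V_t(z)\}\big]}{\sum_{\pi\in\Pi_t^\star}\omega(z_\pi)},$$
with $0/0=1$. Let $Z^y=(Z_1,\dots,Z_{t-1},(X_t,y))$, and let $U_t$ be a fresh uniform variable. The randomized and upper prediction sets are
$$\hat C_t^{\rm rand}=\{y:p_t(Z^y,U_t;\omega)>\alpha\}\ \subseteq\ \hat C_t^{\rm up}=\{y:p_t(Z^y,1;\omega)>\alpha\}. \tag{2}$$

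PEMI is the case $\omega=\mathcal S_t$. It averages over orderings that lead to very different selection behavior, although only one of them is realized.

**Proposition 1.** Fix $\eta\in(0,1)$. Let $X_t$ be i.i.d. uniform on $[0,1]$, let $Y_t=X_t$, and use the score $|Y_t|$. Set $S_1=0$ and
$$S_t=\mathbf 1\{X_1\le\eta\ \text{ or }\ X_t>1-\alpha\eta/2\},\qquad t\ge2.$$
Then PEMI with the full list, randomized or not, has $\liminf_T\mathrm{FCR}_T\ge1-\eta$.

### 2.2 MERIT: General procedure

We define recursively the probability $Q_t(h\mid z)$ that the procedure, run on $z\in\mathcal Z^t$, produces the binary string $h$. Let $Q_0$ be the point mass at the empty string. Given $Q_{t-1}$, set
$$\omega_t^h(z)=\mathcal S_t(z)\,Q_{t-1}(h\mid z_1,\dots,z_{t-1}),\qquad \phi_t^h(z)=\mathbb P\{p_t(z,U_t;\omega_t^h)\le\alpha\},$$
where the probability is over $U_t$ and $\Pi_t^\star$.

If $\mathcal S_t(z)=0$, let $Q_t(\cdot\mid z)=Q_{t-1}(\cdot\mid z_1,\dots,z_{t-1})$. Otherwise one symbol is appended:
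$$Q_t(h1\mid z)=\omega_t^h(z)\,\phi_t^h(z),\qquad Q_t(h0\mid z)=\omega_t^h(z)\,(1-\phi_t^h(z)).$$

At a selected time, MERIT forms the sets (2) with $\omega=\omega_t^{H_{t-1}}$. The string $H_t$ always records the errors of the *randomized* sets. By induction, $Q_t(\cdot\mid z)$ is the law of $H_t$ when the data equal $z$.

For the full list and a selected time $t$, define the calibration weight of observation $i$ by
$$w_{t,i}=\frac{\sum_{\pi:\pi(t)=i}\omega(Z_\pi)}{\sum_\pi\omega(Z_\pi)}, \tag{3}$$
evaluated at the true labels. Let $W_t(m)$ be the total of the $m$ largest weights. Ordinary conformal prediction has $W_t(1)=1/t$, while $W_t(1)=1$ means that there are no calibration data.

### 2.3 Theoretical guarantees

For $0<\kappa\le T$, put
$$\rho(\kappa,T)=\sqrt{\kappa\log(eT/\kappa)},\qquad\rho(0,T)=0.$$
This function is concave and increasing in $\kappa$, and is at most $\sqrt T$. We say that there are *no ties* if, almost surely, $\mathcal V_t(Z_\pi)\ne\mathcal V_t(Z_{\pi'})$ whenever $\pi(t)\ne\pi'(t)$.

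**Theorem 1.** Under Assumption 1, MERIT has the following properties for all selection rules and all scores.

(a) For either list, every $t$, and every string $h$ for which the conditioning event has positive probability,
$$\mathbb P(Y_t\in\hat C_t^{\rm rand}\mid S_t=1,\ H_{t-1}=h)=1-\alpha. \tag{4}$$
In particular, (1) holds with equality for $\hat C_t^{\rm rand}$, and holds for $\hat C_t^{\rm up}$.

(b) For either list, the sets $\hat C_t^{\rm rand}$ have independent selected errors.

(c) For the full list, all integers $T,m\ge1$, and $\kappa=\mathbb EK_T$,
$$\sum_{t\le T}\mathbb E[S_tW_t(m)]\le53\sqrt m\,\rho(\kappa,T). \tag{5}$$
If there are no ties, then also
$$0\le\sum_{t\le T}\mathbb E\Big[S_t\big(\mathbf 1\{Y_t\in\hat C_t^{\rm up}\}-(1-\alpha)\big)\Big]\le53\,\rho(\kappa,T). \tag{6}$$

Parts (a) and (b) alone could be met by a coin flip between $\mathcal Y$ and $\varnothing$. Part (c) shows that MERIT does not degenerate in this way. The sum in (6) is the expected number of times that tie-breaking decides whether the label is covered. Dividing (5) by $\kappa$ shows that, at a typical selection, the weight is spread over at least a constant multiple of $\kappa/\log(eT/\kappa)$ observations. For comparison, Mondrian prediction on a fixed selection region uses about $\kappa$.

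The proof is in Appendix A.2, and the idea is as follows. By exactness, replacing the coin $\xi_k$ with the error $\varepsilon_k$ does not change the joint law of the padded string, the unordered data and the selection count. Only the count can therefore gain information about the data. We blur the count with noise of scale $r$. Each selection then adds $O(1/r)$ information, while undoing the blur multiplies the number of candidates for the test point by $O(r)$. Balancing the two costs gives the square root.

**Remark 1.** Suppose every unit is selected and the score depends only on the last point. Step 1 in the proof of Lemma 3 then gives $w_{t,i}=1/t$. So MERIT with the full list is the usual smoothed conformal predictor, and part (b) is Vovk's theorem.

The next result shows that conditioning on the error string cannot be avoided, and that each step of MERIT is optimal given the earlier ones.

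**Proposition 2.** Fix the selection rules, and let $(C_t)$ have independent selected errors under every i.i.d. law.

(a) The sets $C_t$ satisfy (4) under every exchangeable law.

(b) Suppose the data are i.i.d. and $Y\mid X$ has a positive density $f$ with respect to a finite measure $\mu$. Run MERIT with the full list and the score $1/f(y_t\mid x_t)$. If the given method coincides with MERIT before time $t$, then
$$\mathbb E[S_t\,\mu(\hat C_t^{\rm rand})]\le\mathbb E[S_t\,\mu(C_t)].$$

### 2.4 FCR control for arbitrary rules

Even with independent errors, a rule can inflate the FCR by stopping at a bad moment. The usual remedy is an error quota, studied without selection by Liu (2026). Independence makes the quota cheap.

Define *capped MERIT* as follows. Run MERIT unchanged in the background. At the $k$-th selection, report $\mathcal Y$ if one more reported error would bring their number above $\alpha k$. Otherwise report $\hat C_t^{\rm rand}$.

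**Corollary 1.** Let Assumption 1 hold for all $T$. The following hold for all rules and scores.

(a) For $\delta\in(0,1)$, with probability at least $1-\delta$, the sets $\hat C_t^{\rm rand}$ satisfy
$$|\mathrm{FCP}_T-\alpha|\le\sqrt{\frac{\log(4K_T^2/\delta)}{2K_T}}\qquad\text{for all }T\text{ with }K_T\ge1.$$

(b) Capped MERIT satisfies (1) and has $\mathrm{FCP}_T\le\alpha$ for all $T$. Hence its FCR is at most $\alpha$, also at random times. Among the first $n$ selections, the cap replaces at most $1/\alpha+2\sqrt{n/\alpha}$ sets in expectation. Moreover, $\mathrm{FCP}_T\to\alpha$ almost surely on $\{K_T\to\infty\}$.

### 2.5 Lower bounds

Call a rule *covariate-only* if it ignores all labels.

**Theorem 2.** Let $\mathcal Y=\mathbb R$. There is a universal constant $c>0$ such that the following hold for all $T\ge64$.

(a) For each $\kappa\in[2,T]$ there are a covariate-only rule and an i.i.d. law $P$ with $\mathbb E_PK_T\le\kappa$ and the following property. Every method that has independent selected errors for this rule under all i.i.d. laws issues, in $P$-expectation, at least
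$$c(1-\alpha)\min\{\kappa,\rho(\kappa,T)\}$$
sets of infinite Lebesgue measure by time $T$. For the same rule and law, MERIT has $\sum_{t\le T}\mathbb E[S_tW_t(1)]\ge c\min\{\kappa,\rho(\kappa,T)\}$.

(b) There are a covariate-only rule and an i.i.d. law $P$ with the following property. Every method that satisfies
$$\mathbb P(Y_t\in C_t\mid S_1,\dots,S_{t-1},S_t=1)\ge1-\alpha$$
for all $t$ and all exchangeable laws of $(Z_1,\dots,Z_t)$ issues, in $P$-expectation, at least $c(1-\alpha)T/\log T$ sets of infinite measure by time $T$.

The left side of (5) never exceeds $\kappa$, so part (a) determines its worst-case order for $m=1$. For PEMI the same sum is at most $1+\log T$, because a guess based on the unordered data alone finds the last point with probability $1/t$.

Independence thus has a price. By part (b), that price is far below the price of conditioning on all decisions, which is the route to FCR control in Sale and Ramdas (2025) and Zheng and Jin (2026).

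## 3 Computationally efficient instantiations

Computing $Q_t$ requires a recursion over reorderings, even with the sampled list. We give one way to avoid the recursion and one way to limit its depth.

### 3.1 Finite-state selection rules

Write $[Z_1,\dots,Z_{t-1}]$ for the unordered past. A rule has *$m$ states* if, for a fixed $\sigma_0$ and some maps $F_t$,
$$(S_t,\sigma_t)=F_t\big(\sigma_{t-1},K_{t-1},[Z_1,\dots,Z_{t-1}],X_t\big),\qquad\sigma_t\in\{1,\dots,m\}.$$
Every rule that is symmetric in the past has one state. So does a threshold that moves with the number of selections, as in the experiments of Sale and Ramdas and of Zheng and Jin. The rule of Proposition 1 has two states.

Use a score $v(x_t,y_t)$ that depends only on the last point. In (2), let $\omega(z)$ be the indicator that running the rule on $z$ reproduces the observed triple $(S_t,K_t,\sigma_t)$. We call the resulting sets *state-matched*. They are PEMI sets with a finer reference class. We match the state *after* its update, so that the current error is independent of all future decisions.

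**Theorem 3.** Under Assumption 1, the state-matched sets of an $m$-state rule have the following properties, where $\kappa=\mathbb EK_T$.

(a) For either list, they satisfy parts (a) and (b) of Theorem 1. Given $K_T$, the randomized p-values of the true labels at the selected times $t\le T$ are i.i.d. uniform. In particular, the randomized sets have $\mathrm{FCR}_T=\alpha\,\mathbb P(K_T\ge1)$, with no cap.

(b) Suppose the maps $F_t$ ignore labels. Then each set is a closed or open sublevel set of $v(X_t,\cdot)$. The expected number of sets issued by time $T$ that contain a label whose score exceeds all earlier scores is at most
$$\frac1\alpha\Big(53\sqrt m\,\rho(\kappa,T)+\sum_{t\le T}\frac{mt}{M_t+1}\Big).$$
For the full list the sum is omitted.

(c) Suppose in addition that the data are i.i.d. and $\mathbb P(v(X,Y)>q\mid X)=\alpha$ for some constant $q$. Let $C^*(x)=\{y:v(x,y)\le q\}$. With the full list,
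$$\sum_{t\le T}\mathbb P\big(S_t=1,\ Y_t\in\hat C_t^{\rm rand}\,\triangle\,C^*(X_t)\big)\le8\,m^{1/4}T^{3/4}.$$

In the setting of (b), take the absolute residual score and $M_t=\lceil\sqrt m\,t^{3/2}\rceil$. Each set is an interval, computed from $M_t$ runs of the rule with no search over labels. At most $55\sqrt{mT}/\alpha$ of these intervals are infinite in expectation.

The rule constructed for Theorem 2(a) has one state. Thus, over one-state covariate-only rules with $\mathbb EK_T\le\kappa$, the minimax expected number of infinite-length sets under independent selected errors is of order $\min\{\kappa,\rho(\kappa,T)\}$, up to factors depending only on $\alpha$.

### 3.2 Arbitrary rules with restarts

Divide time into blocks of length $L$. At the start of each block, hold all earlier data fixed and restart MERIT with the full list, permuting only the current block.

**Proposition 3.** For all rules and scores, restarted MERIT satisfies parts (a) and (b) of Theorem 1, and hence Corollary 1. If there are no ties, the sum in (6) is at most $53\lceil T/L\rceil\sqrt L$. Testing one candidate label requires evaluating the rules and scores on at most $e\cdot L!$ sequences.

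Exact independence, with any prescribed positive average excess coverage, is therefore possible with a number of evaluations that does not grow with $t$. This number does grow rapidly with the desired accuracy.

## 4 Discussion

Independence of conformal errors survives arbitrary online selection, at a cost of order $\sqrt T$. Our results are theoretical, and we have not optimized the constants.

For general rules, Theorem 1(c) controls calibration weights and excess coverage. It does not bound lengths, and no such bound can hold for all rules. Suppose $|Y_t|\le1$ and $S_t=\mathbf 1\{\max_{s<t}|Y_s|\le1\}$. The proof of Lemma 4, applied to labels $|y|>1$, shows that any method with SCC under all exchangeable laws has infinite length with probability at least $1-\alpha$ at every step.

Two questions remain open. The first is whether the oracle property in Theorem 3(c) extends to all covariate-only rules. The second is whether the $\sqrt T$ rate can be attained in polynomial time for an arbitrary black-box rule.

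## Appendix A. Technical proofs

Reordering exchangeable data by an independent uniform permutation does not change their law. We may therefore work in the *fixed-bag model*
$$Z_t=z_{I_t},\qquad B_t=\{I_1,\dots,I_t\},$$
where $z\in\mathcal Z^T$ is fixed and $(I_1,\dots,I_T)$ is a uniform permutation. We average over $z$ at the end. Bounds involving $\rho(\mathbb EK_T,T)$ survive this averaging by Jensen's inequality.

### A.1 Proof of Proposition 1

Work on the event $\{X_1>\eta\}$. Almost surely infinitely many times are selected, and each has $X_t>1-\alpha\eta/2$.

At such a time, divide the numerator and denominator of the p-value of the true label by $t!$. The numerator is at most the fraction of $i\le t$ with $X_i>1-\alpha\eta/2$, which tends to $\alpha\eta/2$. The denominator is at least the fraction with $X_i\le\eta$, which tends to $\eta$.

So every sufficiently late issued set misses its label, and $\mathrm{FCP}_T\to1$. Fatou's lemma gives the claim. ∎

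### A.2 Proof of Theorem 1

We use three lemmas. The first is the standard exactness of a weighted permutation test.

**Lemma 1.** Fix $z\in\mathcal Z^t$ and $\omega\ge0$. Let $J$ be a uniform permutation independent of $(\Pi_t^\star,U_t)$. For either list and all $a\in[0,1]$,
$$\mathbb E\big[\omega(z_J)\mathbf 1\{p_t(z_J,U_t;\omega)\le a\}\big]=a\,\mathbb E[\omega(z_J)].$$

*Proof.* Take any finite list of sequences with positive total weight. Choose an entry with probability proportional to its weight, and compute its p-value within the list. Given its score, the p-value is uniform on an interval whose length is the probability of that score. These intervals tile $[0,1]$, so the p-value is uniform. This proves the claim for the full list.

For the sampled list, $J,J\circ\pi^{(1)},\dots,J\circ\pi^{(M_t)}$ are i.i.d. uniform. Both expectations are thus unchanged if we average over which entry plays the role of $J$. Now apply the first paragraph to this list. Lists of total weight zero contribute nothing to either side. ∎

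Let $A_t=(\varepsilon_1,\dots,\varepsilon_{K_t},\xi_{K_t+1},\dots,\xi_T)$ be the padded error string.

**Lemma 2.** Suppose a method satisfies, for all $t\le T$,
$$\mathbb P(E_t=1\mid B_t,H_{t-1},S_t=1)=\alpha. \tag{7}$$
Then $(B_t,K_t,A_t)\overset d=(B_t,K_t,A_{t-1})$ for all $t\le T$, and the entries of $A_T$ are i.i.d. Bernoulli$(\alpha)$.

*Proof.* Condition on $(B_t,H_{t-1},S_t)$, which determines $K_t$. If $S_t=0$, then $A_t=A_{t-1}$. If $S_t=1$, the two vectors differ only at entry $K_t$, which is $E_t$ in one and $\xi_{K_t}$ in the other. In both, that entry is Bernoulli$(\alpha)$ and independent of the later coins, and the earlier entries are fixed. This proves the first claim. It follows that $A_T\overset d=A_0$. ∎

The next lemma is the main step. In its statement, the $A_t$ are arbitrary variables.

**Lemma 3 (a counter rarely reveals the last element).** Let $(I_t)$ and $(B_t)$ be as above. Let $K_0=0$ and $K_t-K_{t-1}=S_t\in\{0,1\}$, and let $A_0,\dots,A_T$ take finitely many values. Assume that for every $t\le T$:

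(i) given $B_{t-1}$, the index $I_t$ is independent of $(K_{t-1},A_{t-1})$;

(ii) $(B_t,K_t,A_t)\overset d=(B_t,K_t,A_{t-1})$.

Let $\mathcal L_t$ be any maps whose values are sets of at most $m$ indices. Then
$$\sum_{t\le T}\mathbb P\big(S_t=1,\ I_t\in\mathcal L_t(B_t,K_{t-1},A_{t-1})\big)\le53\sqrt m\,\rho(\mathbb EK_T,T).$$

*Proof.* Denote the $t$-th summand by $c_t$, and let $\kappa_n=\mathbb EK_n$. Set $\mathcal L_t=\varnothing$ wherever it is undefined.

**Step 1: $A_{t-1}$ alone reveals nothing.** Suppose $A_{t-1}$ is independent of $B_{t-1}$, as it is for $t=1$. By (i), it is independent of $(B_{t-1},I_t)$, and hence of $B_t$. By (ii), $A_t$ is then independent of $B_t$. By induction these statements hold for every $t$. In particular,
$$I_t\text{ is uniform on }B_t\text{ given }(B_t,A_{t-1}). \tag{8}$$

**Step 2: the blurred counter reveals little in total.** Fix an integer $r\ge1$. Let $G$ be independent of everything else, with density $e^{-|x|/r}/(2r)$. Write $\mathrm{Ent}$ for differential entropy. For any finitely-valued triple $(K,K',R)$ independent of $G$,
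$$\mathrm{Ent}(K+G\mid R)\le\mathrm{Ent}(K'+G\mid R)+\mathbb E|K-K'|/r. \tag{9}$$
To see this, let $g_R$ be the conditional density of $K'+G$ given $R$. It is a mixture of translates of the density of $G$, so $\log g_R$ is $(1/r)$-Lipschitz. By Gibbs' inequality, the left side of (9) is at most $-\mathbb E\log g_R(K+G)$. The Lipschitz bound then gives (9).

Put $\Phi_t=\mathrm{Ent}(K_t+G\mid B_t,A_t)$. Let $\Delta_t\ge0$ be the conditional mutual information between $I_t$ and $K_{t-1}+G$ given $(B_t,A_{t-1})$. The pairs $(B_t,I_t)$ and $(B_{t-1},I_t)$ determine each other, so (i) gives
$$\mathrm{Ent}(K_{t-1}+G\mid B_t,I_t,A_{t-1})=\Phi_{t-1}.$$
Using (9) and then (ii),
$$\begin{aligned}\Delta_t&=\mathrm{Ent}(K_{t-1}+G\mid B_t,A_{t-1})-\Phi_{t-1}\\&\le\mathrm{Ent}(K_t+G\mid B_t,A_{t-1})-\Phi_{t-1}+\mathbb ES_t/r\\&=\Phi_t-\Phi_{t-1}+\mathbb ES_t/r.\end{aligned}$$
Taking $K'=0$ in (9) gives $\Phi_n\le\Phi_0+\kappa_n/r$. Therefore
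$$\sum_{t\le n}\Delta_t\le2\kappa_n/r. \tag{10}$$

**Step 3: removing the blur.** Let $\mathcal E_t$ be the event that $I_t\in\mathcal L_t(B_t,k,A_{t-1})$ for some integer $k$ with $|k-(K_{t-1}+G)|<r$. Then
$$\mathbb P(\mathcal E_t)\ge c_t\,\mathbb P(|G|<r)=(1-e^{-1})c_t.$$

Let $\mathbb P'$ be the law under which $I_t$ and $K_{t-1}+G$ keep their conditional distributions given $(B_t,A_{t-1})$ but are conditionally independent. The relative entropy of the true joint law with respect to $\mathbb P'$ is $\Delta_t$. At most $2r$ integers $k$ qualify, so (8) gives $\mathbb P'(\mathcal E_t)\le2rm/t$.

Apply the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to $f=\mathbf 1_{\mathcal E_t}$. This gives $\mathbb P(\mathcal E_t)\le\Delta_t+(e-1)\,2rm/t$. Hence
$$c_t\le\frac e{e-1}\Delta_t+\frac{2erm}t. \tag{11}$$

**Step 4: choosing the scale.** Let $0\le s<n\le T$ and $\lambda\ge\sum_{s<t\le n}1/t$. We claim that
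$$\sum_{s<t\le n}c_t\le12\sqrt{m\kappa_n\lambda}. \tag{12}$$
Put $x=\sqrt{\kappa_n/(m\lambda)}$. If $x<1$, the claim follows from $\sum_{t\le n}c_t\le\kappa_n$. Otherwise take $r=\lfloor x\rfloor\in[x/2,x]$. By (10) and (11), the sum is at most
$$\frac{2e}{e-1}\frac{\kappa_n}r+2erm\lambda\le\Big(\frac{4e}{e-1}+2e\Big)\sqrt{m\kappa_n\lambda},$$
which proves (12).

Finally, assume $\kappa=\kappa_T>0$, since otherwise there is nothing to prove. Let $s=\lfloor\kappa\rfloor$. On $(s,T]$ we may take $\lambda=\log(eT/\kappa)$, so these times contribute at most $12\sqrt m\,\rho(\kappa,T)$.

Split $(0,s]$ into the intervals $(n_{j+1},n_j]$, where $n_j=\lfloor s/2^j\rfloor$. On each we may take $\lambda=1$, and $\kappa_{n_j}\le n_j$. Together they contribute at most
$$\frac{12\sqrt{ms}}{1-2^{-1/2}}\le41\sqrt m\,\rho(\kappa,T).$$
Adding the two contributions proves the lemma. ∎

**Proof of (a) and (b).** Given $B_t$, the vector $(I_1,\dots,I_t)$ is a uniform ordering of $B_t$. Given this ordering, the event $\{S_t=1,H_{t-1}=h\}$ has probability $\omega_t^h(Z_1,\dots,Z_t)$ and is independent of $(\Pi_t^\star,U_t)$. Lemma 1 with $\omega=\omega_t^h$ therefore gives
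$$\mathbb P(E_t=1,S_t=1,H_{t-1}=h\mid B_t)=\alpha\,\mathbb P(S_t=1,H_{t-1}=h\mid B_t).$$
This is (7), and averaging it gives (a). Lemma 2 gives (b), since the coins beyond position $T$ are independent of $A_T$.

**Proof of (c).** By Bayes' rule, the weights (3) are the conditional probabilities of the possible values of $I_t$ given $(B_t,H_{t-1},S_t=1)$. Let $\mathcal L_t$ consist of the $m$ most probable indices, with ties broken by index. Then
$$\mathbb E[S_tW_t(m)]=\mathbb P(S_t=1,\ I_t\in\mathcal L_t).$$

The string $H_{t-1}$ consists of the first $K_{t-1}$ entries of the padded string $A_{t-1}$. Thus $\mathcal L_t$ has the form required by Lemma 3. Condition (i) holds because $(K_{t-1},A_{t-1})$ is a function of $I_1,\dots,I_{t-1}$ and auxiliary randomness. Condition (ii) is Lemma 2. This proves (5).

By (a), the $t$-th term of (6) equals $\mathbb P(S_t=1,\ Y_t\in\hat C_t^{\rm up}\setminus\hat C_t^{\rm rand})$. Condition on $(B_t,H_{t-1},S_t=1)$. The event requires the observed score to be the one whose interval in Lemma 1, taken open on the right, contains $\alpha$. If there are no ties, this score determines $I_t$. Its conditional probability is then at most $W_t(1)$, and (6) follows from (5). ∎

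### A.3 Proof of Proposition 2

Fix $t$. For a string $h$, define
$$g_h(z)=\mathbb E\big[\mathbf 1\{S_t=1,H_{t-1}=h\}(E_t-\alpha)\big],$$
where the given method is run on the fixed sequence $z\in\mathcal Z^t$.

Let the data be i.i.d. The padded strings at times $t$ and $t-1$ begin with $h1$ with equal probability. Split the difference of these probabilities according to the position replaced at time $t$. The last position of $h1$ contributes $\mathbb Eg_h(Z)$. Each earlier position contributes a multiple of $\mathbb Eg_{h'}(Z)$ for a proper prefix $h'$ of $h$. Induction on the length of $h$ gives $\mathbb Eg_h(Z)=0$.

Apply this to the laws $\sum_{i\le t}a_i\delta_{z_i}$. The expectation is a homogeneous polynomial in $(a_1,\dots,a_t)$ that vanishes on the simplex, so it vanishes identically. Its coefficient of $a_1\cdots a_t$ gives
$$\sum_\pi g_h(z_\pi)=0\qquad\text{for every }z\in\mathcal Z^t. \tag{13}$$
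Averaging (13) under an exchangeable law proves (a).

For (b), let $V_t=1/f(Y_t\mid X_t)$. Any method satisfies $\mathbb E[S_t\mu(C_t)]=\mathbb E[(S_t-E_t)V_t]$, and $\mathbb EV_t=\mu(\mathcal Y)<\infty$. Couple the two methods so that they share $H_{t-1}$. In the fixed-bag model with $T=t$, condition on $(H_{t-1},S_t=1)$.

By (13) and (7), the error $E_t$ of the given method and the error $E_t^*$ of MERIT both have conditional mean $\alpha$. There is a cutoff $q$ such that, almost surely, $E_t^*=1$ when $V_t>q$ and $E_t^*=0$ when $V_t<q$. Thus $(E_t^*-E_t)(V_t-q)\ge0$. Taking conditional expectations and then averaging gives $\mathbb E[E_t^*V_t]\ge\mathbb E[E_tV_t]$, which proves (b). ∎

### A.4 Proof of Corollary 1

(a) Fix a horizon. By Hoeffding's inequality, the mean of the first $k$ padded errors differs from $\alpha$ by more than $\sqrt{\log(4k^2/\delta)/(2k)}$ with probability at most $\delta/(2k^2)$. These bounds sum to less than $\delta$. The event that the actual errors violate one of them by time $T$ increases with $T$, so the claim follows by letting $T\to\infty$.

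(b) The capped sets contain the randomized ones, so (1) holds. Apply the cap to the padded sequence at a fixed horizon, whose entries we again call $\varepsilon_k$. Let $N_k$ and $\tilde N_k$ count the errors among the first $k$ entries before and after capping. Then
$$\tilde N_k=\min\{\tilde N_{k-1}+\varepsilon_k,\lfloor\alpha k\rfloor\}\le\alpha k.$$
By induction,
$$N_k-\tilde N_k=\max_{0\le j\le k}(N_j-\lfloor\alpha j\rfloor)\le1+\max_{0\le j\le k}(N_j-\alpha j). \tag{14}$$

Let $\gamma_k$ indicate that the cap is active at step $k$. It is a function of the earlier entries, and $N_n-\tilde N_n=\sum_{k\le n}\gamma_k\varepsilon_k$. Independence and Doob's $L^2$ inequality give
$$\alpha\,\mathbb E\sum_{k\le n}\gamma_k\le1+2\sqrt{\alpha n}.$$
This bound does not depend on the horizon. Finally, on $\{K_T\to\infty\}$, part (a) gives $N_k/k\to\alpha$ almost surely. By (14), also $\tilde N_k/k\to\alpha$. ∎

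### A.5 Proof of Theorem 2

Let $\psi(z)$ be the probability that a method run on $z\in\mathcal Z^t$ misses the last label. Write $x$ for the covariates of $z$. Call $\mathcal D\subseteq\mathcal X^t$ *revealing* if $x\in\mathcal D$ and $x_\pi\in\mathcal D$ together imply $\pi(t)=t$.

**Lemma 4.** Let $\mathcal D$ be a revealing set on which $S_t=1$. Suppose that
$$\sum_\pi\mathbf 1\{x_\pi\in\mathcal D\}(\psi(z_\pi)-\alpha)\le0\qquad\text{for all }z. \tag{15}$$
Then, under any exchangeable law,
$$\mathbb P\big(X_{1:t}\in\mathcal D,\ \mathrm{Leb}(C_t)=\infty\big)\ge(1-\alpha)\,\mathbb P(X_{1:t}\in\mathcal D).$$

*Proof.* Inequality (15) remains true when the sum is restricted to permutations that fix $t$. Indeed, either none of these has $x_\pi\in\mathcal D$, or every $\pi$ with $x_\pi\in\mathcal D$ fixes $t$.

Substitute $z=Z^y$ in the restricted sum and take expectations. For every $y\in\mathbb R$,
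$$\mathbb P(X_{1:t}\in\mathcal D,\ y\notin C_t)\le\alpha\,\mathbb P(X_{1:t}\in\mathcal D).$$
Average over $y\in[-R,R]$ and let $R\to\infty$. If $C_t$ has finite measure, the fraction of $[-R,R]$ outside it tends to one. Fatou's lemma completes the proof. ∎

**Proof of (a).** The rule uses the selection count to store a checksum of the earlier covariates.

*One window.* Let $n\ge1$, and let $N\ge16n^2$ be even. Let $d_t\in\{0,\dots,n\}$ be a coordinate of $X_t$ that takes each nonzero value with probability $1/(2N)$. Put $b_t=\sum_{s\le t}d_s$. All congruences are modulo $n+1$. For $t\in(N,2N]$:

- if $t$ is odd, select when $K_{t-1}\not\equiv b_{t-1}$;
- if $t$ is even, select when $K_{t-1}\equiv b_{t-1}$ and $d_t\notin\{0,d_1,\dots,d_{t-1}\}$.

Let $t$ be even. On $\mathcal D=\{S_t=1,K_t=k\}$ we have $d_t\equiv b_t-(k-1)$, and this value occurs exactly once among $d_1,\dots,d_t$. Since $b_t$ is invariant under permutations, $\mathcal D$ is revealing. Summing (13) over strings of length $k-1$ gives (15).

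By Lemma 4, a set issued at an even time has infinite measure with conditional probability at least $1-\alpha$. Also, MERIT has $W_t(1)=1$ at such times, since its weights are supported on orderings in $\mathcal D$.

*Counting selections.* Consider a run of times in the window with $d_t=0$. No even time in the run is selected. Each odd time reduces the residue $(b_t-K_t)\bmod(n+1)$ by one until it reaches zero. So the run contains at most $n$ selections, and the residue is zero after $2n$ steps.

If $R$ times in the window have $d_t\ne0$, there are at most $R+n(R+1)$ selections. Since $\mathbb ER=n/2$, the expected number of selections is at most $2n^2$.

An even $t>N+2n$ is selected if $d_t\ne0$, the preceding $2n$ values are zero, and all earlier values differ from $d_t$. This has probability at least
$$\frac n{2N}\Big(1-\frac n{2N}\Big)^{2n}\Big(1-\frac1{2N}\Big)^{2N-1}\ge\frac n{2N}\cdot\frac{15}{16}\cdot\frac1e\ge\frac n{6N}.$$
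There are $(N-2n)/2\ge7N/16$ such times. The expected number of even selections is therefore at least $n/14$.

*Combining windows.* Set
$$\kappa_0=\min\{\kappa,T/32\},\qquad\ell=\min\Big\{\Big\lfloor\frac{\kappa_0}2\Big\rfloor,\Big\lfloor\log_2\frac T{16\kappa_0}\Big\rfloor\Big\},\qquad n=\Big\lfloor\sqrt{\kappa_0/(2\ell)}\Big\rfloor.$$
Then $\kappa_0\ge2$ and $\ell,n\ge1$. Use the last $\ell$ dyadic windows $(2^j,2^{j+1}]$ contained in $[1,T]$. Give each window its own independent coordinate of $X_t$, and select nothing outside the windows. The law of $Y\mid X$ is arbitrary.

Each window has length at least $2^{-\ell}T/2\ge8\kappa_0\ge16n^2$, as required. Hence $\mathbb EK_T\le2\ell n^2\le\kappa$, and the expected number of even selections is at least
$$\frac{\ell n}{14}\ge\frac1{14}\sqrt{\frac{\ell\kappa_0}8}.$$

With $u=\log_2(T/\kappa_0)\ge5$, we have $\lfloor u-4\rfloor\ge u/6\ge\log(eT/\kappa)/6$. Also $\kappa_0\ge\kappa/32$. So $\ell\ge\min\{\kappa/128,\log(eT/\kappa)/6\}$, and (a) follows.

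**Proof of (b).** Now the decisions can spell out the checksum in binary. Put $L=\lceil\log_2T\rceil$ and $n=\lfloor T/(4L)\rfloor\ge1$. Let $X_t=d_t\in\{0,\dots,n\}$ take each nonzero value with probability $1/T$, and define $b_t$ as before.

Divide time into frames of length $2L$, and select nothing after the last complete frame. In a frame $(s,s+2L]$, the first $L$ decisions are the binary digits of $b_s\bmod(n+1)$. A time $t$ in the second half is selected when
$$d_{s+1}=\dots=d_{t-1}=0\qquad\text{and}\qquad d_t\notin\{0,d_1,\dots,d_{t-1}\}.$$

At such a selection, the decisions determine $b_s$ modulo $n+1$. Moreover $d_t\equiv b_t-b_s$, and this value occurs only once. So the set of covariate sequences that produce any given such trajectory is revealing. The assumed coverage, applied to the uniform law on the reorderings of $z$, gives (15).

Each second-half time is selected with probability at least
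$$\frac nT\Big(1-\frac nT\Big)^{2L}\Big(1-\frac1T\Big)^{T-1}\ge\frac n{2eT}.$$
There are at least $T/4$ such times. Lemma 4 yields at least $(1-\alpha)n/(8e)$ sets of infinite measure in expectation, and $n$ is of order $T/\log T$. ∎

### A.6 Proof of Theorem 3

(a) Let $p_t$ be the randomized p-value of the true label, set to zero if $S_t=0$. Let $\mathbf p_t$ list the p-values at the selected times up to $t$, and put $\Gamma_t=(B_t,K_t,\sigma_t)$. We show by induction that $\mathbf p_t$ is uniform on $[0,1]^{K_t}$ given $\Gamma_t$. This is trivial for $t=0$.

Let $R_t$ consist of $I_t$, $U_t$ and the orderings of $B_t$ obtained by applying the sampled permutations, if any, to $(I_1,\dots,I_t)$. Given the past and $I_t$, those orderings are i.i.d. uniform. So the conditional law of $R_t$ given the past depends only on $B_{t-1}$.

The triple $(S_t,\Gamma_t,p_t)$ is a function of $(\Gamma_{t-1},R_t)$, and it determines $K_{t-1}$. By the induction hypothesis, $\mathbf p_{t-1}$ is therefore uniform on $[0,1]^{K_{t-1}}$ given this triple. Lemma 1, with $\omega$ the indicator of a fixed value of $(S_t,K_t,\sigma_t)$, shows that $p_t$ is uniform given $(\Gamma_t,S_t=1)$.

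These two facts complete the induction. They also imply (7), from which parts (a) and (b) of Theorem 1 follow as before. Conditioning on $K_T$ gives the FCR identity.

(b) The reference class does not depend on $y$, so the p-value is nonincreasing in $v(X_t,y)$. Let $\hat w_t$ be the fraction of retained permutations that fix $t$. A label whose score exceeds all earlier scores has p-value at most $\hat w_t$. By Markov's inequality, it suffices to bound $\sum_t\mathbb E[S_t\hat w_t]$.

Define $w_{t,i}$ and $W_t(1)$ by (3), using the state-matched $\omega$. These weights give the conditional law of $I_t$ given $(\Gamma_t,S_t=1)$. For fixed $(B_t,K_{t-1})$, form a list containing the most probable index for each of the $m$ values of $\sigma_t$. Lemma 3 with constant $A_t$ gives
$$\sum_{t\le T}\mathbb E[S_tW_t(1)]\le53\sqrt m\,\rho(\kappa,T). \tag{16}$$
For the full list, $\hat w_t=w_{t,t}\le W_t(1)$, and we are done.

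For the sampled list, condition on the observed ordering, with $S_t=1$. Let $a$ be the fraction of all permutations in its reference class. The number $N$ of retained draws is Binomial$(M_t,a)$, and each fixes $t$ with probability $w_{t,t}$. The conditional mean of $\hat w_t$ is thus
$$\mathbb E\,\frac{1+Nw_{t,t}}{1+N}\le w_{t,t}+\frac1{(M_t+1)a}.$$
Given $B_t$, a class of relative size $a$ is observed with probability $a$, and at most $mt$ classes have $S_t=1$. Hence $\mathbb E[S_t/a]\le mt$, which proves (b).

(c) Let $\beta_t=\sum_{i\le t}w_{t,i}\mathbf 1\{v(Z_i)>q\}$. Given $(\Gamma_t,S_t=1)$, this number is fixed and $p_t$ is uniform. If $v(Z_t)>q$, then $p_t\le\beta_t$, and otherwise $p_t\ge\beta_t$. So the two sets disagree about $Y_t$ with conditional probability $|\beta_t-\alpha|$.

Now return to the i.i.d. model and condition on the covariates. This fixes $S_t$ and the weights, while the indicators in $\beta_t$ are independent Bernoulli$(\alpha)$. Thus $\beta_t$ has conditional mean $\alpha$ and conditional variance at most $W_t(1)$. By Cauchy–Schwarz and (16),
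$$\sum_{t\le T}\mathbb E\big[S_t|\beta_t-\alpha|\big]\le\big(53\,\kappa\sqrt m\,\rho(\kappa,T)\big)^{1/2}\le8\,m^{1/4}T^{3/4}.\qquad\blacksquare$$

### A.7 Proof of Proposition 3

Consider a block $(s,s']$ with $s'-s\le L$. In the fixed-bag model, condition on $I_1,\dots,I_s$, on $B_{s'}$, and on the auxiliary randomness used up to time $s$. The block is then in uniform random order, and the rules and scores are fixed functions of its data. Appendix A.2 applies to this conditional model.

The conditioning variables and the error string of the block together determine $H_{t-1}$. Hence (7) holds for the whole run, and parts (a) and (b) of Theorem 1 follow by Lemma 2. By (6), each block contributes at most $53\sqrt L$ to the excess coverage.

Finally, the recursion for $Q$ visits only ordered selections from at most $L$ points. There are at most $\sum_{j\le L}L!/(L-j)!\le e\cdot L!$ of these. ∎
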